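# GENERIC INVERSION OF POLYNOMIAL MAPS REDUCES TO DECOMPOSING GENERIC TENSORS WITH TWO STRUCTURED FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tensor whose factor matrices lie in known linear spaces can often be decomposed with one linear system and rank-1 approximations, provided a counting inequality holds. We ask whether this inequality suffices for every structure, at generic parameters, if other algorithms are allowed. We encode any integer polynomial map in two structured factors that satisfy the inequality, so that the structured decompositions of a generic tensor correspond to a generic fiber of the map. The structures are built for this purpose and only prescribe zeros and equalities between entries.

Two unconditional lower bounds on exact computation follow. For one family, of rank $R$ and with unique structured decompositions, a bounded number of linear systems with coefficients of bounded degree must have size $2^{\Omega(R)}$. For another, with finitely many structured decompositions, arithmetic operations, radicals, EVDs and SVDs cannot succeed unless some matrix has size $2^{\Omega(R)}$. Moreover, a polynomial-time algorithm for generic parameters, valid whenever the inequality and generic uniqueness hold, would solve every instance of isomorphism of rigid graphs.

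## 1. MOTIVATION

Comon, Sørensen and Tsigaridas [1] proposed non-iterative algorithms for decomposing an $I\times J\times K$ tensor of rank $R$ when some factor matrices belong to known linear spaces. These spaces are arbitrary, and only their dimensions $\omega(\cdot)$ enter the conditions. With one structured factor, Proposition 8 of [1] asks for

$$\omega(\mathbf C)\le R(K-R)+1, \tag{1}$$

and with two, Proposition 9 asks for

$$\omega(\mathbf A)\,\omega(\mathbf B)\le R(IJ-R)+1. \tag{2}$$

The side conditions $\omega(\mathbf C)\le K^2/4$ and $\omega(\mathbf A)\omega(\mathbf B)\le I^2J^2/4$ will hold in all our examples. Each inequality says that a linear system has at least as many equations as unknowns, and [1] argues that this is generically enough.

The system can be singular for particular structures, but one may hope that a better algorithm would then take over. Dedicated methods exist for banded and block-Hankel factors [2, 3]. Generic unstructured tensors with $K\ge R$ can be decomposed in polynomial time for $R\le (I-1)(J-2)/2$ [4], and Kruskal's uniqueness condition now comes with a polynomial-time algorithm [5].

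Known hardness results leave this hope open. Tensor rank is NP-hard [6], and it encodes arbitrary polynomial systems [7, 8]. These theorems are the closest to ours, but they use specially built tensors, so they do not constrain an algorithm that may fail on a null set. The lower bounds of [9, 10] do concern random or generic tensors, but only for low-degree polynomials and flattenings, in the overcomplete regime.

We show that, under (2), structured decomposition at generic parameters is as hard as generic inversion of polynomial maps (Proposition 5). Section 5 derives unconditional lower bounds. Section 6 reduces worst-case isomorphism problems to generic decomposition, under (2) and also under (1). We know of no earlier worst-case to generic-case reduction for tensor decomposition.

Several ideas are borrowed. Masking the intermediate values of a computation comes from randomized encodings [11, 12], and writing the computation as a triangular linear system goes back to Valiant [13]. The degree and Galois arguments are of the kind used in [14] and [15]. Randomizing an isomorphism instance is standard [16], and graphs were encoded in cubic polynomials in [17]. The proof of Proposition 13 adapts an argument of Shub and Smale [18].

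## 2. NOTATION

Vectors, matrices and tensors are written $\mathbf x$, $\mathbf A$ and $\mathcal T$. The field is $\mathbb C$, and $\mathbf e_t$ is a standard basis vector. The tensor obtained by applying three matrices to the three modes of $\mathcal S$ is $(\mathbf A,\mathbf B,\mathbf C)\cdot\mathcal S$. With $\mathcal I$ the diagonal unit tensor, a decomposition into $R$ terms reads

$$\mathcal T=(\mathbf A,\mathbf B,\mathbf C)\cdot\mathcal I=\sum_{r=1}^R\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r. \tag{3}$$

Equivalently, the $IJ\times K$ unfolding of $\mathcal T$ is $\mathbf T=(\mathbf A\odot\mathbf B)\mathbf C^{\mathsf T}$, where $\mathbf A\odot\mathbf B$ has columns $\mathbf a_r\otimes\mathbf b_r$. The rows of $\mathbf T$ are the fibers $\mathcal T_{tu\cdot}\in\mathbb C^K$.

A property is *generic* if it holds outside the zero set of a nonzero polynomial. A rational map is *dominant* if its image is dense. Under such a map, preimages of null sets are null.

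## 3. STRUCTURED DECOMPOSITIONS AND PROGRAMS

Toeplitz, Hankel, band and triangular matrices are all examples of the following kind of structure.

**Definition 1.** A *pattern* is a matrix in which each entry is either zero or one of $\omega$ symbols. Fix $I,J,K,R$ and patterns for some of the factors. The *parameters* are the values of the symbols, together with the entries of the other factors. A *structured canonical decomposition* (SCAND) of $\mathcal T$ is a choice of parameters satisfying (3). Two SCANDs with the same rank-1 terms are counted as one.

When $\mathbf A$ and $\mathbf B$ are structured, the parameters are written $(\boldsymbol\alpha,\boldsymbol\beta,\mathbf C)$. The *rescaling* $(\lambda\boldsymbol\alpha,\mu\boldsymbol\beta,\mathbf C/\lambda\mu)$ leaves all terms unchanged.

**Definition 2.** Put $x_0=1$, $v_{-1}=-1$ and $v_0=1$. A *program* of length $s$ in the variables $x_1,\dots,x_n$ is a list of instructions

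$$v_k=v_i+x_j\,v_l,\qquad k=1,\dots,s, \tag{4}$$

where the indices $-1\le i,l<k$ and $0\le j\le n$ depend on $k$, and every variable is used. A nonempty set $O\subseteq\{1,\dots,s\}$ of $m$ outputs defines the map $F(\mathbf x)=(v_k(\mathbf x))_{k\in O}$.

The instruction $v_{-1}+x_0v_0$ produces zero. After that, a sum, a copy or a multiplication by a variable costs one instruction, and integers are built by doubling. So every integer polynomial map has a program. If it has $M$ monomials in all, degree $d$ and $b$-bit coefficients, length $O(M(d+b)+m+n)$ suffices.

We use two known facts. The first is a special case of Kruskal's theorem.

**Lemma 3** [19]. If $\mathbf A,\mathbf B,\mathbf C$ have full column rank, every decomposition of (3) into $R$ rank-1 terms has the same terms, up to order.

**Lemma 4** [20]. A nonzero polynomial of degree $d$ vanishes with probability at most $d/M$ when its variables are independent and uniform in $\{1,\dots,M\}$.

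## 4. A UNIVERSAL FAMILY OF STRUCTURES

**Proposition 5.** Let $F:\mathbb C^n\to\mathbb C^m$ have a program of length $s\ge2$. In time polynomial in $s$ one can construct patterns for $\mathbf A$ and $\mathbf B$ such that

$$I=J=6s,\qquad K=R,\qquad 35s\le R\le46s,\qquad \omega(\mathbf A)\,\omega(\mathbf B)\le IJ-R.$$

In particular, (2) holds with a factor $R$ to spare. One can also construct a tensor $\mathcal T(\mathbf y,\mathbf w,\mathbf G)$, where $\mathbf y\in\mathbb C^m$, $\mathbf w\in\mathbb C^{s-m}$ and $\mathbf G\in\mathbb C^{R\times R}$. Its entries are integer polynomials of degree at most 2, linear in $\mathbf G$, and the following hold.

**(a)** There is a bijection $\Theta$, polynomial in both directions, from the triples $(\mathbf x,\mathbf w,\mathbf G)$ onto the parameters with $\alpha_0=\beta_0=1$. It satisfies $\boldsymbol\beta=(1,\mathbf x)$, and $\Theta(\mathbf x,\mathbf w,\mathbf G)$ is a SCAND of $\mathcal T(F(\mathbf x),\mathbf w,\mathbf G)$. The map $\Theta$ has rational coefficients and degree $O(s^2)$, and can be evaluated at rational points in polynomial time.

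**(b)** Let $\mathbf G$ be invertible. Up to rescaling, the SCANDs of $\mathcal T(\mathbf y,\mathbf w,\mathbf G)$ are exactly the $\Theta(\mathbf x,\mathbf w,\mathbf G)$ with $F(\mathbf x)=\mathbf y$. If there is one, the tensor has rank $R$.

**(c)** In (b), the point $\mathbf x$ can be read from the rank-1 terms, given in any order.

*Proof.* **Step 1: the patterns.** The symbols of $\mathbf B$ are $\beta_0,\dots,\beta_n$. Those of $\mathbf A$ are $\alpha_0$ and the $\alpha_k$ with $k\in\{1,\dots,s\}\setminus O$. Write $\rho_k=\alpha_k$ for these $k$, and $\rho_k=0$ for $k\in O\cup\{-1,0\}$.

Split the positions $1,\dots,6s$ into $s$ consecutive blocks of six. Take formal letters $Z_0,\dots,Z_s$ and put $Z_{-1}=-Z_0$. Instruction (4) gives labels to the positions of block $k$, and defines two vectors that vanish outside this block:

| position in block $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
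| label | $-Z_k$ | $Z_0$ | $Z_i$ | $-Z_0$ | $Z_l$ | $-Z_0$ |
| $\mathbf a^{(k)}$ | $\alpha_0$ | $\rho_k$ | $\alpha_0$ | $\rho_i$ | $\alpha_0$ | $\rho_l$ |
| $\mathbf b^{(k)}$ | $\beta_0$ | $\beta_0$ | $\beta_0$ | $\beta_0$ | $\beta_j$ | $\beta_j$ |

For $0\le k\le s$, take the positions labeled $\pm Z_k$, and join any two of them that have opposite labels. This graph is connected. Indeed, both signs occur when $k=0$, and exactly one position is labeled $-Z_k$ when $k\ge1$. Choose a spanning tree in each of the $s+1$ graphs. The resulting forest has $6s-(s+1)=5s-1$ edges.

Let $D$ be the set of ordered pairs of distinct positions that lie in a common block or are adjacent in the forest. Then $30s\le|D|\le40s-2$. The pairs of columns $(\mathbf a_r,\mathbf b_r)$ are of three types:

1. $(\alpha_0\mathbf e_t,\ \beta_0\mathbf e_u)$ for each $(t,u)\in D$;
2. $(\alpha_0(\mathbf e_t+\mathbf e_u),\ \beta_0(\mathbf e_t+\mathbf e_u))$ for each edge $\{t,u\}$ of the forest;
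3. $(\mathbf a^{(k)},\mathbf b^{(k)})$ for $1\le k\le s$.

Thus $R=|D|+6s-1$ lies between $35s$ and $46s$. Since $m\ge1$, $n\le s$ and $s\ge2$,

$$\omega(\mathbf A)\,\omega(\mathbf B)=(s-m+1)(n+1)\le s(s+1)\le 36s^2-46s\le IJ-R.$$

**Step 2: the column space of $\mathbf A\odot\mathbf B$.** Let $\Omega$ consist of $D$ and all pairs $(t,t)$, so that $|\Omega|=R+1$. Every $\mathbf a_r\otimes\mathbf b_r$ lies in the space $E$ of $I\times J$ matrices supported on $\Omega$.

Suppose that $\alpha_0=1$ and $\boldsymbol\beta=(1,\mathbf x)$. We determine the linear forms $\sum_{(t,u)\in\Omega}\zeta_{tu}X_{tu}$ that vanish on all the $\mathbf a_r\otimes\mathbf b_r$.

Type 1 imposes $\zeta_{tu}=0$ for $t\ne u$. Type 2 then imposes $\zeta_{tt}=-\zeta_{uu}$ along the forest. This means that, for a unique vector $\mathbf z=(z_0,\dots,z_s)$, each $\zeta_{tt}$ is the label of $t$ evaluated at $\mathbf z$. Denote this value by $\zeta_t(\mathbf z)$. With $z_{-1}=-z_0$, type 3 imposes

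$$z_k-\rho_kz_0=(z_i-\rho_iz_0)+x_j\,(z_l-\rho_lz_0).$$

This is recurrence (4). By induction, its solutions are exactly the vectors with $z_k=z_0\,(v_k(\mathbf x)+\rho_k)$ for all $k$.

The annihilator is therefore a line. As $\dim E=R+1$, the $R$ columns of $\mathbf A\odot\mathbf B$ form a basis of the hyperplane

$$W(\mathbf z)=\Big\{\mathbf X\in E:\ \sum_t\zeta_t(\mathbf z)X_{tt}=0\Big\},$$

where

$$z_0=1,\qquad z_k=v_k(\mathbf x)\ \ (k\in O),\qquad z_k=v_k(\mathbf x)+\alpha_k\ \ (k\ge1,\ k\notin O). \tag{5}$$

The hyperplane thus reveals the outputs of the program, while every other value is masked by a free parameter.

**Step 3: the tensor.** Given $\mathbf y$ and $\mathbf w$, let $\mathbf z$ have $z_0=1$, the entries of $\mathbf y$ on $O$, and those of $\mathbf w$ elsewhere. Note that $\zeta_2(\mathbf z)=1$. Put $\Omega'=\Omega\setminus\{(2,2)\}$.

Define $\mathcal T(\mathbf y,\mathbf w,\mathbf G)$ by its fibers. Those outside $\Omega$ are zero, those indexed by $\Omega'$ are the $R$ columns of $\mathbf G$, and

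$$\mathcal T_{22\cdot}=-\sum_{t\ne2}\zeta_t(\mathbf z)\,\mathcal T_{tt\cdot}.$$

The columns of $\mathbf T$ lie in $W(\mathbf z)$, and they span it when $\mathbf G$ is invertible.

**Step 4: proof of (a).** For $\alpha_0=\beta_0=1$, let $\mathbf M$ be the submatrix of $\mathbf A\odot\mathbf B$ with rows $\Omega'$. Since $\zeta_2=1$, an element of $W(\mathbf z)$ is determined by its entries on $\Omega'$. By Step 2, $\mathbf M$ is then invertible for all values of the remaining symbols. Its determinant is an integer polynomial without complex zeros, hence a nonzero constant. So $\mathbf M^{-1}$ is polynomial.

Define $\Theta$ by

$$\boldsymbol\beta=(1,\mathbf x),\qquad \alpha_0=1,\qquad \alpha_k=w_k-v_k(\mathbf x),\qquad \mathbf C=\mathbf G\mathbf M^{-\mathsf T}.$$

Its inverse is given by $w_k=\alpha_k+v_k(\mathbf x)$ and $\mathbf G=\mathbf C\mathbf M^{\mathsf T}$. For $\mathbf y=F(\mathbf x)$, equation (5) shows that $\mathbf T$ and $(\mathbf A\odot\mathbf B)\mathbf C^{\mathsf T}$ have their columns in the same $W(\mathbf z)$. They agree on the rows $\Omega'$, so they are equal.

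Each $v_k$ has degree at most $s$, and the absolute values of its coefficients sum to at most $2^s$. The claims on the degree and evaluation of $\Theta$ follow.

**Step 5: proof of (b) and (c).** Take any SCAND of $\mathcal T(\mathbf y,\mathbf w,\mathbf G)$. Since $\mathbf T$ has rank $R$, the tensor has rank $R$, and the columns of $\mathbf A\odot\mathbf B$ form a basis of $W(\mathbf z)$. In particular, the columns of type 1 are nonzero, so we may rescale to $\alpha_0=1$ and $\boldsymbol\beta=(1,\mathbf x)$.

The hyperplane determines $\mathbf z$ once $z_0=1$. Hence (5) gives $F(\mathbf x)=\mathbf y$ and $\alpha_k=w_k-v_k(\mathbf x)$. The matrix $\mathbf C$ is then determined, because $\mathbf A\odot\mathbf B$ has full column rank. Together with (a), this proves (b).

Finally, $\mathbf b^{(k)}$ is the only column of $\mathbf B$ with at least four nonzero entries in block $k$. The ratio of its fifth entry in that block to its first is $x_j$. Every variable is used, so (c) follows. □

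Every parameter with $\alpha_0\beta_0\ne0$ is a rescaling of a value of $\Theta$. So the generic tensor of this structure is $\mathcal T(F(\mathbf x),\mathbf w,\mathbf G)$ with $(\mathbf x,\mathbf w,\mathbf G)$ generic. It can be written down from $F(\mathbf x)$ without knowing $\mathbf x$.

## 5. LIMITS OF NON-ITERATIVE SOLUTIONS

The two bounds in this section use no complexity assumption.

**Definition 6.** A *linear scheme* with $q$ stages, size $N$ and degree $d$ maintains a list of numbers, which starts with the entries of $\mathcal T$. Each stage appends the solution of a square linear system in at most $N$ unknowns. The coefficients and right-hand side are prescribed polynomials of degree at most $d$ in the listed numbers, and the system is nonsingular for generic parameters. The scheme *succeeds* if prescribed items of the final list generically form a SCAND.

On noiseless data, solving an overdetermined system of full column rank takes one stage, after selecting a nonsingular submatrix. So does factoring a rank-1 matrix. The methods of [1], with the SVD basis replaced by $R$ columns of $\mathbf T$, are therefore schemes of polynomial size with bounded $q$ and $d$.

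**Proposition 7.** For each $n\ge2$ there are patterns satisfying (2), with $R\le92n$, whose generic tensor has a unique SCAND, and for which every successful linear scheme satisfies

$$(Nd+1)^q\ge2^{n-2}.$$

*Proof.* Apply Proposition 5 to

$$F(\mathbf x)=(x_1,\ x_2+x_1^2,\ \dots,\ x_n+x_{n-1}^2).$$

Computing zero, the $x_i$ and the last $n-1$ outputs takes $s=2n$ instructions. The map is bijective, so the generic SCAND is unique. The inverse is $x_1=y_1$, $x_i=y_i-x_{i-1}^2$, so $x_n$ has degree $2^{n-1}$ in $\mathbf y$.

View the listed numbers as fractions in $(\mathbf y,\mathbf w,\mathbf G)$ with a common denominator. Let $\delta$ bound the degrees of this denominator and of all numerators. Initially $\delta=2$.

After clearing denominators, the next system has coefficients of degree at most $d\delta$. The determinants in Cramer's rule have degree at most $Nd\delta$. Passing to a new common denominator thus replaces $\delta$ by $(Nd+1)\delta$. At the end, $x_n=\beta_n/\beta_0$ is a ratio of two numerators, and so $2^{n-1}\le2(Nd+1)^q$. □

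We now allow any number of steps, as well as spectral decompositions.

**Definition 8.** A *finite computation of order $N$* starts from the entries of $\mathcal T$ and a fixed countable set of constants. Each step performs a field operation or a complex conjugation, extracts a radical of any index, or takes a root of a nonzero polynomial of degree at most $N$ with known coefficients. The steps may be chosen in any way depending on $\mathcal T$.

Such a computation can produce an eigenvalue decomposition (EVD) of a matrix of size at most $N$, or an SVD of a matrix with at most $N$ rows or at most $N$ columns. Once the eigenvalues are known, Gaussian elimination and orthonormalization supply the vectors.

**Proposition 9.** For each $n\ge3$ there are patterns satisfying (2), with $R\le92n+46$, whose generic tensor has exactly $2^n$ SCANDs. For almost all parameters, a finite computation of order $N$ can produce one of them if and only if $N\ge2^n$.

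*Proof.* Put $\ell=2^n$, and apply Proposition 5, with $s=2n+1$, to

$$F(\mathbf x)=(x_1+x_n^2,\ x_2+x_1^2,\ \dots,\ x_n+x_{n-1}^2).$$

Define $g_1(t)=t$ and $g_i=y_i-g_{i-1}^2$. The solutions of $F(\mathbf x)=\mathbf y$ correspond, through $x_1$, to the roots of

$$f_{\mathbf y}(t)=g_n(t)^2+t-y_1,$$

which is monic of degree $\ell$. The vector $\mathbf y$ is obtained from $\mathcal T$ by linear algebra, so order $\ell$ suffices.

For $y_2=\dots=y_n=0$ we have $f_{\mathbf y}=t^\ell+t-y_1$. The polynomial $t^\ell+t$ has $\ell-1$ simple critical points $\tau$, with distinct critical values $\tau(1-1/\ell)$. Its monodromy group is transitive and generated by transpositions, so it is the symmetric group $S_\ell$. Loops in this line are also loops in the whole $\mathbf y$-space. Hence $f_{\mathbf y}$ generically has $\ell$ distinct roots, and its Galois group over $\mathbb C(\mathbf y)$ is $S_\ell$.

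Let $\Bbbk\subset\mathbb C$ be a countable algebraically closed field that contains the constants and is stable under conjugation. The map $F$ is dominant. So for almost all parameters, the entries of $\mathbf y,\mathbf w,\mathbf G$ and their conjugates are algebraically independent over $\Bbbk$.

Let $L_0$ be the field that these numbers generate over $\Bbbk$. It contains the entries of $\mathcal T$, is stable under conjugation, and is purely transcendental over $\Bbbk(\mathbf y)$. So $f_{\mathbf y}$ has Galois group $S_\ell$ over $L_0$.

Call a finite Galois extension of $L_0$ inside $\mathbb C$ *small* if the alternating group $A_\ell$ is not a composition factor of its group. Complex conjugates of small extensions are small. So are composita, since $\mathrm{Gal}(L_1L_2/L_1)$ is isomorphic to a normal subgroup of $\mathrm{Gal}(L_2/L_0)$.

Let $N<\ell$. Consider a polynomial over a small extension that has degree at most $N$ or the form $t^k-a$. Adjoin the splitting fields of its conjugates over $L_0$, one after another. The result is Galois over $L_0$, and each step has a group that is cyclic or of order at most $N!<\ell!/2$. By the Jordan–Hölder theorem, the result is small. So every number produced at order $N$ lies in a small extension.

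A SCAND would give the root $\beta_1/\beta_0$ of the irreducible polynomial $f_{\mathbf y}$. A Galois extension containing this root contains the splitting field, so its group has $S_\ell$ as a quotient. Since $A_\ell$ is simple for $\ell\ge8$, that extension is not small. □

## 6. LIMITS OF POLYNOMIAL-TIME SOLUTIONS

**Definition 10.** Put $\nu=I+J+K+R$. A *generic solver* for a class of patterns is a randomized algorithm with the following property, for some constant $c$. Each member of the class has a nonzero polynomial $\Delta$ in the parameters, of degree at most $2^{\nu^c}$. Given the patterns and a tensor produced by rational parameters with $\Delta\ne0$, the algorithm returns a rational SCAND with probability at least $2/3$. Its running time is polynomial in $\nu$ and in the bit length of those parameters.

The polynomial $\Delta$ need not be known. The degree bound holds whenever $\Delta$ can be evaluated with polynomially many ring operations.

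**Lemma 11.** Suppose that a generic solver handles the patterns attached to $F$ by Proposition 5. Let $\varphi$ be a dominant rational map into $\mathbb C^n$, defined over $\mathbb Q$ and possibly unknown, whose numerators and common denominator have degree at most 5. Draw the entries of $\boldsymbol\xi$ uniformly in $\{1,\dots,2^b\}$, where $b$ is a sufficiently large polynomial in $s$.

Given $\mathbf y=F(\varphi(\boldsymbol\xi))$, one can find a point of $F^{-1}(\mathbf y)$ with probability at least $3/5$. The time is polynomial in $s$ and in the bit length of $\varphi(\boldsymbol\xi)$.

*Proof.* Draw $\lambda,\mu,\mathbf w,\mathbf G$ in the same way, and give the solver $\mathcal T(\mathbf y,\mathbf w,\lambda\mu\mathbf G)$. This tensor is produced by the parameters $(\lambda\boldsymbol\alpha,\mu\boldsymbol\beta,\mathbf C)$, where $(\boldsymbol\alpha,\boldsymbol\beta,\mathbf C)=\Theta(\varphi(\boldsymbol\xi),\mathbf w,\mathbf G)$.

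By Proposition 5(a), these parameters have polynomial bit length, and they depend on the random numbers through a dominant map of degree $O(s^2)$. So $\Delta$ becomes a nonzero rational function of the random numbers. Multiply its numerator by $\lambda\mu\det\mathbf G$ and by the denominator of $\varphi$. The product has degree at most $2^{s^{O(1)}}$.

By Lemma 4, this product is nonzero with probability at least $9/10$. In that event the solver succeeds with probability at least $2/3$, and Proposition 5(b) gives a preimage of $\mathbf y$. □

A graph is *rigid* if it has no nontrivial automorphism. A $p\times p\times p$ tensor is *concise* if its three unfoldings have rank $p$. It is *rigid* if the only triples of invertible complex matrices that fix it are triples of scalar matrices. Finding a triple that maps one given tensor to another is the tensor isomorphism problem, to which many other isomorphism problems reduce [21].

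**Proposition 12.** Suppose that there is a generic solver for the pairs of patterns that satisfy (2) and whose generic tensor has a unique SCAND. Then:

**(a)** Isomorphism of rigid graphs can be decided in randomized polynomial time.

**(b)** Let $\mathcal S$ be any rigid concise integer tensor, and let $\mathcal S'=(\mathbf P_1,\mathbf P_2,\mathbf P_3)\cdot\mathcal S$ with unknown invertible rational matrices $\mathbf P_i$. An isomorphism from $\mathcal S$ to $\mathcal S'$ can be found in randomized time polynomial in the bit lengths of $\mathcal S$ and the $\mathbf P_i$.

If the solver does not require uniqueness, the word "rigid" can be deleted from both statements.

*Proof.* (a) Let $\boldsymbol\Gamma$ be the adjacency matrix of a graph on $p\ge2$ vertices. For a $p\times p$ matrix $\mathbf X$, put

$$F_{\Gamma}(\mathbf X)=\big(\mathbf X\mathbf X^{\mathsf T},\ \ (\mathbf X,\mathbf X,\mathbf X)\cdot\mathcal I,\ \ \mathbf X\boldsymbol\Gamma\mathbf X^{\mathsf T}\big).$$

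This map has a program of length $O(p^4)$. We claim that, for invertible $\mathbf H$,

$$F_\Gamma(\mathbf X)=F_{\Gamma'}(\mathbf H)\iff \mathbf X=\mathbf H\boldsymbol\Pi\ \text{ for a permutation matrix with }\boldsymbol\Pi\boldsymbol\Gamma\boldsymbol\Pi^{\mathsf T}=\boldsymbol\Gamma'. \tag{6}$$

By Lemma 3, equality of the second components gives $\mathbf X=\mathbf H\boldsymbol\Pi\boldsymbol\Lambda$, with $\boldsymbol\Lambda$ diagonal and $\boldsymbol\Lambda^3=\mathbf I$. The first components give $\boldsymbol\Lambda^2=\mathbf I$, so $\boldsymbol\Lambda=\mathbf I$. The third give the condition on $\boldsymbol\Pi$. The converse is immediate.

Taking $\boldsymbol\Gamma'=\boldsymbol\Gamma$ shows that the generic tensor attached to $F_\Gamma$ has one SCAND for each automorphism of the graph. For a rigid graph, the solver therefore applies.

Given $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$, draw $\mathbf H$ at random and compute $\mathbf y=F_{\Gamma'}(\mathbf H)$. If $\boldsymbol\Pi$ is an isomorphism, then $\mathbf y=F_\Gamma(\mathbf H\boldsymbol\Pi)$, and Lemma 11 applies with $\varphi(\mathbf H)=\mathbf H\boldsymbol\Pi$. By Lemma 4, $\mathbf H$ is singular with probability at most $1/10$. So with probability at least $1/2$ we obtain a preimage $\mathbf X$, and $\mathbf H^{-1}\mathbf X$ is an isomorphism by (6). We stop the solver at its time bound, and accept only a verified isomorphism.

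(b) Let $F(\mathbf X,\mathbf Y,\mathbf Z)=(\mathbf X,\mathbf Y,\mathbf Z)\cdot\mathcal S$, with $X_{11}=Y_{11}=1$ fixed. It has a program of polynomial length. Every preimage of a concise tensor consists of invertible matrices. If $\mathcal S$ is rigid, two such preimages differ by three scalars with product 1, and the normalization makes them equal. So the generic SCAND is unique.

Draw $\mathbf H_1,\mathbf H_2,\mathbf H_3$ and compute $\mathbf y=(\mathbf H_1,\mathbf H_2,\mathbf H_3)\cdot\mathcal S'$. Let $\varphi$ form $(\mathbf H_1\mathbf P_1,\mathbf H_2\mathbf P_2,\mathbf H_3\mathbf P_3)$ and then apply

$$(\mathbf X,\mathbf Y,\mathbf Z)\mapsto(\mathbf X/X_{11},\ \mathbf Y/Y_{11},\ X_{11}Y_{11}\mathbf Z).$$

This map satisfies the hypotheses of Lemma 11, and $\mathbf y=F(\varphi(\mathbf H_1,\mathbf H_2,\mathbf H_3))$. With probability at least $1/2$, the $\mathbf H_i$ are invertible and we obtain a preimage $(\mathbf X,\mathbf Y,\mathbf Z)$. Then $(\mathbf H_1^{-1}\mathbf X,\mathbf H_2^{-1}\mathbf Y,\mathbf H_3^{-1}\mathbf Z)$ is an isomorphism.

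In both parts, rigidity was used only to obtain uniqueness. □

The proof also shows that deciding generic uniqueness under (2) is at least as hard as deciding whether a graph is rigid.

The patterns above depend on the isomorphism instance. The next bound concerns one fixed sequence of patterns. The $\tau$-conjecture [18] asserts that a nonzero polynomial in $\mathbb Z[t]$, computed from $1$ and $t$ by $\tau$ ring operations, has at most $(1+\tau)^{O(1)}$ integer roots.

**Proposition 13.** For each $n\ge2$ there are patterns satisfying (2), with $R\le138n$, whose generic tensor has a unique SCAND, and which have the following property. Suppose that a fixed sequence of $L$ field operations computes this SCAND from $1$ and the entries of the generic tensor. Then some nonzero polynomial in $\mathbb Z[t]$ with at least $2^{n-1}-1$ integer roots has $\tau=O(n^2(L+n^2))$. Under the $\tau$-conjecture, $L=2^{\Omega(R)}$.

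*Proof.* Take $F(\mathbf x)=(x_1^2,\dots,x_n^2,\ x_1+\dots+x_n)$, with $s=3n$. Two preimages of a point differ by changing the signs of coordinates that sum to zero. So $F$ is generically injective.

Form $\mathcal T(\mathbf y,\mathbf w,\mathbf G)$ with $O(n^2)$ operations. Then run the given sequence, keeping numerators and denominators separately. This expresses $x_1=\beta_1/\beta_0$ as $P/Q$, with $P,Q\in\mathbb Z[\mathbf y,\mathbf w,\mathbf G]$. Substituting $\mathbf y=F(\mathbf x)$ gives polynomials with $P^*=x_1Q^*$ and $Q^*\ne0$. They are computed by $L'=O(L+n^2)$ ring operations, where we may take $L'\ge n$.

Let $S\subseteq\{2,\dots,n\}$ be nonempty, and restrict to the hyperplane $x_1=-\sum_{i\in S}x_i$. Changing the signs of $x_1$ and of the $x_i$ with $i\in S$ preserves $F(\mathbf x)$, hence also $P^*$ and $Q^*$. So $x_1Q^*=-x_1Q^*$, and $Q^*$ vanishes on the hyperplane.

We have $\deg Q^*\le2^{L'}$. By Lemma 4, the $O(n^2)$ variables other than $x_1$ can be given integer values of $O(L')$ bits such that $Q^*$ remains nonzero and the sums $\sum_{i\in S}x_i$ are distinct. Each value costs $O(L')$ operations. The resulting polynomial in $x_1$ has the required roots. □

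We finally turn to a single structured factor. Here the rank-1 terms are easy to find, and the difficulty lies in ordering them so that the factor has its structure.

**Proposition 14.** Consider the patterns for $\mathbf C$ that satisfy (1), with $\mathbf A$ and $\mathbf B$ unstructured, and for which all three factors generically have full column rank. If this class has a generic solver, then isomorphism of arbitrary graphs can be decided in randomized polynomial time.

*Proof.* For a graph on $p\ge2$ vertices, call $(i,j)$ an *arc* if $i=j$ or if $i$ and $j$ are adjacent. Let $R\ge p$ be the number of arcs, and put $I=J=R$ and $K=3R$. The column of $\mathbf C$ indexed by $(i,j)$ stacks three vectors $\mathbf h_i,\mathbf h_j,\mathbf d_{ij}\in\mathbb C^R$, whose entries are the symbols. Then

$$\omega(\mathbf C)=pR+R^2\le 2R^2=R(K-R),$$

and the three factors generically have full column rank.

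Let $\Gamma$ and $\Gamma'$ have the same $p$ and $R$. Draw random integer parameters for the pattern of $\Gamma'$, and give the resulting tensor to the solver together with the pattern of $\Gamma$.

If the graphs are isomorphic, this tensor is produced by parameters for $\Gamma$ that are a fixed permutation of those drawn. By Lemma 4, polynomially many random bits ensure, with probability at least $9/10$, that $\Delta\ne0$, that the factors have full column rank, and that the $\mathbf h_i$ are pairwise independent.

Suppose that the solver then succeeds, and call its symbols $\mathbf h_i'$ and $\mathbf d_{ij}'$. By Lemma 3, its columns are nonzero multiples of ours, matched by a bijection $\sigma$ from the arcs of $\Gamma$ to those of $\Gamma'$. So each $\mathbf h_i'$ is a nonzero multiple of exactly one $\mathbf h_{\pi(i)}$, and $\sigma(i,j)=(\pi(i),\pi(j))$.

Every arc $(i,i)$ of $\Gamma'$ is reached, so $\pi$ is a bijection. Since $\sigma$ is bijective, $\pi$ is an isomorphism. As before, we stop the solver at its time bound and accept only after verification. □

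## 7. EXAMPLES

### 7.1. Two parameters per structured factor

Take $v_1=v_{-1}+xv_0$ and $v_2=v_0+xv_1$, with output $F(x)=x^2-x+1$. With $z_0=1$, $z_1=w$ and $z_2=y$, the twelve labels are

$$(-w,\,1,\,-1,\,-1,\,1,\,-1;\ \ -y,\,1,\,1,\,-1,\,w,\,-1).$$

Choose the edges $\{2,3\}$, $\{2,4\}$, $\{2,6\}$, $\{5,6\}$, $\{6,8\}$, $\{8,10\}$, $\{8,12\}$, $\{9,10\}$ and $\{1,11\}$. Then $|D|=64$ and $R=75$. The tensor has size $12\times12\times75$, with $\omega(\mathbf A)=\omega(\mathbf B)=2$, and (2) reads $4\le5176$.

The two columns of type 3 give $w=\alpha_1+x-1$ and $y=1+x(w-\alpha_1)$. The generic tensor therefore has two SCANDs, exchanged by $x\mapsto1-x$. Finding either requires $\sqrt{4y-3}$, so no linear scheme of any size succeeds.

### 7.2. Unstructured tensors of any rank

Let $F$ map three unstructured $p\times r$ matrices to the corresponding $p\times p\times p$ tensor. It has a program of length $O(p^3r)$. Apply Lemma 11 with $\varphi$ the identity. A generic solver for all patterns satisfying (2) would then decompose tensors with large random integer factors, for every $r$, in time polynomial in $p$ and $r$. For comparison, the algorithm of [10] for generic factors reaches $r=(2-\varepsilon)p$.

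## 8. CONCLUDING REMARKS

Computing a SCAND is itself the inversion of a cubic polynomial map, and Proposition 5 gives the converse reduction. Over all patterns, condition (2) therefore leaves the problem as hard as generic inversion of polynomial maps. An efficient method for generic parameters must use more about the structure than its dimension, unless the isomorphism problems of Section 6 are easy.

Propositions 7 and 9 are unconditional, but they concern exact computation in the stated models. Propositions 12 to 14 are reductions, and they give lower bounds only under the corresponding assumptions. None of these results affects the algorithms of [1] when their linear system has full column rank. Our patterns are not Toeplitz, and we leave open whether Toeplitz or Hankel factors with prescribed zeros are already universal.
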